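\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\go}{\texttt{GO}}
\newcommand{\sr}{\texttt{SR}}
\newcommand{\tpr}{\texttt{TPR}}
\newcommand{\round}{\texttt{Round}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Optimal Design of In-Context Prompts without a Common Cluster:\\
A Sharp Dimension-Free Variance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A few-shot prompt holds $T$ labeled examples and may have to serve many queries. In a Bayesian linear model of this problem, Mukherjee et al.\ bounded the posterior variance of every query by $1-\alpha^2+1/(\alpha^2T+1)$. They assumed that all queries have similarity $\alpha$ to one well-separated cluster of training examples, and that $T$ is below a dimension-dependent threshold. We remove these assumptions. Suppose only that the $\alpha$-neighbors of each query carry mass $m$ in a fractional design of total mass $T$. We find, in deterministic polynomial time, at most $T$ distinct examples that give every query variance at most
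\[
1-\alpha^2+\frac{1-\alpha^2+\alpha^2\sigma^2}{m-2\sqrt m-1},
\]
where $\sigma^2$ is the noise variance and $m\ge6$. The bound depends on neither the dimension nor the number of queries. It holds even when every set of $T$ examples misses all neighbors of some query, and its leading constant is optimal. A second algorithm attains the $1/m$ rate for all $m$ and $\sigma$ at once, and can go below $1-\alpha^2$. The greedy algorithm of Mukherjee et al.\ cannot achieve either guarantee.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A large language model can be adapted to a task by writing labeled examples into its prompt. Labels are costly and prompts are short, so the examples should be chosen with care. \citet{mukherjee} cast this choice as an optimal design problem: label $T$ training examples, each at most once, to minimize the largest posterior variance over $K$ test examples. Their main theorem bounds this variance for a greedy algorithm, \go, by $1-\alpha^2+1/(\alpha^2T+1)$. It needs more than $T$ training examples that are $\alpha$-similar to \emph{all} test examples. It also needs the other examples to be far from these, and the budget to be small.

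Consider a prompt that routes the support tickets of a company. Tickets about billing, passwords, and shipping have little in common, so no training example resembles all of them. What we can expect is that each ticket resembles some fraction $\rho$ of the training set, and that these neighborhoods overlap in an arbitrary way. A ticket's proportional share of the prompt is then $m=\rho T$ examples. We ask whether one prompt can serve every ticket about as well as $m$ labeled neighbors would.

The obvious plan is to label many neighbors of each test example. This is a covering problem, and random sampling solves it when $m$ is large compared with $\log K$. In general it has no solution: we give instances where every prompt contains \emph{no} neighbor of some test example. Nevertheless, the answer to the question is yes, because the posterior also draws on examples outside the neighborhood.

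Our contributions are the following.

\textbf{(1)} We propose a \textbf{S}cale-and-\textbf{R}ound algorithm (\sr). Its variance exceeds $1-\alpha^2$ by at most $(1-\alpha^2+\alpha^2\sigma^2)/(m-2\sqrt m-1)$, simultaneously for all queries with share $m$ (Theorem~\ref{thm:main}). This is our main result. It needs no common cluster, no separation, and no condition on the dimension, the budget, or $K$.

\textbf{(2)} We prove a lower bound for all algorithms that has the same leading constant (Theorem~\ref{thm:lower}). This determines the worst-case excess variance up to a factor $1+O(m^{-1/2})$.

\textbf{(3)} We propose a \textbf{T}wo-\textbf{P}ass \textbf{R}ounding algorithm (\tpr), which knows neither $m$ nor $\sigma$. It attains the $1/m$ rate for all neighborhood sizes at once. It also satisfies an oracle inequality in which $1-\alpha^2$ is replaced by the error of an arbitrary linear reconstruction of the query (Theorem~\ref{thm:adaptive}).

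\textbf{(4)} We show why a new algorithm is needed. With a common cluster, \go\ meets the original bound without the other assumptions. Without one, it fails already for two test examples in $\R^3$ (Proposition~\ref{prop:go}).

Section~\ref{sec:setting} defines the problem, Section~\ref{sec:algorithms} describes the algorithms, and Section~\ref{sec:analysis} states their guarantees. We conclude in Section~\ref{sec:conclusions}. Earlier work, including the origins of our tools, is discussed in Appendix~\ref{sec:related}. All proofs are in Appendix~\ref{sec:proofs}.

\section{Setting}
\label{sec:setting}

Let $[n]=\{1,\dots,n\}$. The \emph{training examples} are $x_1,\dots,x_n\in\R^d$ with $0<\|x_i\|\le1$. The \emph{test examples} are unit vectors $x_{*,1},\dots,x_{*,K}$, and we call an arbitrary unit vector $z$ a \emph{query}. The label of $x_i$ is $x_i\T\theta_*+\varepsilon_i$, where $\theta_*\sim\mathcal N(0,I)$ and the $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ are independent, with $\sigma>0$. After labeling $S\subseteq[n]$, the posterior variance of $z\T\theta_*$ is
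\[
v_S(z)=z\T(I+\sigma^{-2}G_S)^{-1}z,\qquad G_S=\sum_{i\in S}x_ix_i\T .
\]
Given a budget $T\le n$, the objective is to minimize $f(S)=\max_{k\in[K]}v_S(x_{*,k})$ subject to $|S|\le T$. Adding examples never increases $v_S$, so a smaller set can be padded to size $T$. The algorithm \go\ starts from $S=\emptyset$ and, for $T$ rounds, adds an index $i\notin S$ that minimizes $f(S\cup\{i\})$.

Theorem~1 of \citet{mukherjee} is proved for unit vectors and $\sigma=1$. It assumes a cluster of more than $T$ training examples whose inner products with each other and with all test examples are at least $\alpha$. Inner products between the cluster and the remaining examples must be at most $\beta$, where $\beta\ge1-\alpha^2$. The conclusion is that the output of \go\ satisfies\footnote{Our $\alpha$ is their $\alpha_{\min}$. Their statement displays $\alpha_{\max}$, which is not defined there, while their proof uses $\alpha_{\min}$.}
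\begin{equation}
f(S)\le1-\alpha^2+\frac1{\alpha^2T+1}
\qquad\text{when}\qquad
T\le\frac{\alpha^2}{(\beta+\sqrt2)\beta d}.
\label{eq:source}
\end{equation}
We replace all of these assumptions by one.

\begin{definition}[Coverage]
A \emph{fractional design} is a vector $w\in[0,1]^n$ with $\sum_iw_i\le T$. For $\alpha\in(0,1]$, the \emph{$\alpha$-neighbors} of a query $z$ are $N_\alpha(z)=\{i:|x_i\T z|\ge\alpha\}$. The query is \emph{$(\alpha,m)$-covered} by $w$ if $\sum_{i\in N_\alpha(z)}w_i\ge m$.
\end{definition}

A common cluster gives the extreme case $m=T$, by placing $w$ on the cluster. The uniform design $w_i=T/n$ gives $m=\rho T$ for every query whose neighbors form a fraction $\rho$ of the training set, and it can be used before any test example is known. If the test examples are known, then the $w$ that maximizes $m$ for a given $\alpha$ solves a linear program.

\section{Algorithms}
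\label{sec:algorithms}

Both algorithms turn a fractional design into a set of distinct examples. Neither uses labels, and the test examples enter only through $w$. We begin with their common subroutine.

\subsection{One-Pass Rounding}

The procedure \round\ receives an ordered list of triples $(y_i,q_i,B_i)_{i\in[n]}$, where $y_i\in\R^d$, $q_i\in[0,1]$, and $0\prec B_1\preceq\dots\preceq B_n$. It fixes bits $\xi_1,\dots,\xi_n\in\{0,1\}$ in this order. For $j=0,\dots,n$, let
\begin{equation}
E_j=\sum_{i\le j}(\xi_i-q_i)y_iy_i\T,\qquad
\Psi_j=\sum_{i\le j}\xi_i+\sum_{l>j}q_l\bigl(1+y_l\T(B_l+E_j)^{-1}y_l\bigr).
\label{eq:potential}
\end{equation}
The matrix $E_j$ is the rounding error so far, and $\Psi_j$ will bound the final number of labels. Among the values of $\xi_j$ for which $B_j+E_j\succ0$, the procedure picks one that minimizes $\Psi_j$. It returns $\{i:\xi_i=1\}$. Direct evaluation of \eqref{eq:potential} takes $O(n^2d^3)$ arithmetic operations in total. The procedure is a one-sided, unweighted, deterministic variant of the online barrier method of \citet{cmp}.

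\subsection{Scale-and-Round Algorithm}

\begin{algorithm}[t]
\caption{Scale-and-round (\sr)}
\label{alg:sr}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Training examples, fractional design $w$, share $m\in[6,T]$, noise level $\sigma$
\STATE $\gamma\gets1/\sqrt m$, \ $r\gets m-2\sqrt m$, \ $s\gets\sigma^2/(r+1)$, \ $p_i\gets w_i/(1+s)$ for $i\in[n]$
\STATE Maintain $B=I+\gamma\sum_ip_ix_ix_i\T$ and $h_i=x_i\T B^{-1}x_i$ as $p$ changes
\WHILE{some $i$ has $p_i(s+h_i)<(1-1/m)w_i$}
\STATE $p_i\gets p_i/(1-1/m)$
\ENDWHILE
\STATE \textbf{Output:} $S\gets\round\bigl((x_i,\,sp_i,\,sB)_{i\in[n]}\bigr)$
\end{algorithmic}
\end{algorithm}

\sr\ is given in Algorithm~\ref{alg:sr}. The score $h_i$ measures how poorly $x_i$ is explained by the weighted training set. Rounding example $i$ costs $p_i(s+h_i)$ labels in the potential \eqref{eq:potential}. The loop raises the weights until this cost is close to $w_i$ for every $i$. Examples in tight neighborhoods have small scores and therefore receive large weights. We show that the loop stops after at most $nm\log(1+1/s)$ updates, so \sr\ uses polynomially many arithmetic operations.

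\subsection{Two-Pass Rounding Algorithm}

\begin{algorithm}[t]
\caption{Two-pass rounding (\tpr)}
\label{alg:tpr}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Training examples, fractional design $w$
\STATE $B\gets I+\frac1{16}\sum_iw_ix_ix_i\T$, \ $h_i\gets x_i\T B^{-1}x_i$ for $i\in[n]$
\STATE $S_1\gets\round\bigl((x_i,\,w_i/4,\,h_iB)_i\bigr)$, with examples in increasing order of $h_i$
\STATE $S_2\gets\round\bigl((x_i/\sqrt{h_i},\,w_i/4,\,B)_i\bigr)$, with examples in decreasing order of $h_i$
\STATE \textbf{Output:} $S\gets S_1\cup S_2$
\end{algorithmic}
\end{algorithm}

\sr\ is tuned to one value of $m$ through the scale $s$. However, one query may be best served by a few close neighbors and another by many distant ones. \tpr\ (Algorithm~\ref{alg:tpr}) handles all scales together. It exploits the fact that \round\ controls every prefix of its input. For each $s$, the examples with $h_i\le s$ form a prefix of the first pass, and the others form a prefix of the second.

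\section{Analysis}
\label{sec:analysis}

We first bound the variance of \sr\ and show that the bound is sharp. We then turn to \tpr, and finally to \go.

\subsection{Analysis of \sr}

\begin{theorem}
\label{thm:main}
Let $w$ be a fractional design and $6\le m\le T$. Then \sr\ returns a set $S$ with $|S|\le T$ such that, for every $\alpha\in(0,1]$ and every query $z$ that is $(\alpha,m)$-covered by $w$,
\[
v_S(z)\le1-\alpha^2+\frac{1-\alpha^2+\alpha^2\sigma^2}{m-2\sqrt m-1}.
\]
In particular, $f(S)$ obeys this bound if every test example is $(\alpha,m)$-covered.
\end{theorem}

We prove the theorem in Appendix~\ref{sec:main proof}. For $\sigma=1$ and the uniform design, it says that one prompt gives variance at most $1-\alpha^2+(1+o(1))/(\rho T)$, as $\rho T\to\infty$, to every query that is $\alpha$-similar to a fraction $\rho$ of the training set.

The main difficulty is to obtain the rate $1/m$ without a union bound over queries. A spectral approximation of the design reproduces the mean of any neighborhood up to an error of order $m^{-1/2}$. Some query may be aligned with this error, and the resulting bound $(\sqrt{1-\alpha^2}+O(m^{-1/2}))^2$ has excess of order $m^{-1/2}$. Our proof balances two effects. A diverse neighborhood explains more than $\alpha^2$ of the variance, which pays for the error. A tight neighborhood has small scores $h_i$, so it is rounded more accurately. The second effect holds for all neighborhoods at once (Lemma~\ref{lem:local}).

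The next theorem shows that nothing is lost at first order.

\begin{theorem}
\label{thm:lower}
Let $\alpha\in(0,1]$ and $\sigma>0$. Let $m\ge\alpha^{-2}$ be an integer, let $\ell=m+1$, and let $T$ be a positive multiple of $\ell$. There is an instance in which the uniform design $(\alpha,m)$-covers every test example and every $S$ with $|S|\le T$ satisfies
\[
f(S)\ge1-\alpha^2+\frac{\ell}{\ell+\alpha^{-2}}\cdot\frac{1-\alpha^2+\alpha^2\sigma^2}{\ell+\sigma^2}.
\]
If $\alpha<1$, then every such $S$ also misses all $\alpha$-neighbors of some test example.
\end{theorem}

The construction is in Appendix~\ref{sec:lower proof}. Since the bound holds for every set, it applies to adaptive and randomized algorithms of any running time. For fixed $\alpha$ and $\sigma$, the two theorems give
\[
\sup\ \min_{|S|\le T}f(S)=1-\alpha^2+\bigl(1+O(m^{-1/2})\bigr)\frac{1-\alpha^2+\alpha^2\sigma^2}{m},
\]
where the supremum is over all instances and budgets for which some fractional design $(\alpha,m)$-covers every test example.

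The constant has two parts. The term $\alpha^2\sigma^2/m$ is due to noise, and remains when a query has $m$ identical labeled neighbors. The term $(1-\alpha^2)/m$ is the price of sharing one prompt among arbitrarily many queries. This price is not paid when $\log K=o(m)$. In that regime, independent rounding labels $(1-o(1))m$ neighbors of each test example by a Chernoff bound, and Lemma~\ref{lem:step} applies.

\subsection{Analysis of \tpr}

\begin{theorem}
\label{thm:adaptive}
Let $w$ be a fractional design. Then \tpr\ returns a set $S$ with $|S|\le T$ such that the following hold for all $\sigma>0$ and all queries $z$.

\emph{(a)} For every $b\in\R^n$ and every subspace $U\subseteq\R^d$,
\[
v_S(z)\le\Bigl(\Bigl\|z-\sum_iw_ib_ix_i\Bigr\|+4\sqrt H\Bigr)^2+8\sigma^2\sum_iw_ib_i^2,
\]
where $H=\sum_iw_ib_i^2\dist(x_i,U)^2+16\dim(U)\|b\|_\infty^2$.

\emph{(b)} For every $\alpha\in(0,1]$ and $m>0$ such that $z$ is $(\alpha,m)$-covered by $w$,
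\[
v_S(z)\le1-\alpha^2+\frac{32+8\sigma^2}{m}.
\]
\end{theorem}

We prove this in Appendix~\ref{sec:adaptive proof}. By part (b), each query enjoys its own best trade-off between the number and the similarity of its neighbors. Part (a) removes the floor $1-\alpha^2$ of \eqref{eq:source}. For example, let $x_i=\alpha z+\sqrt{1-\alpha^2}\,e_i$, where $z,e_1,\dots,e_n$ are orthonormal. The uniform design, $b_i=1/(\alpha T)$, and $U=\{0\}$ give $v_S(z)\le(25+8\sigma^2)/(\alpha^2T)$. This tends to zero, although no example has similarity above $\alpha$.

\subsection{Analysis of \go}

\begin{proposition}
\label{prop:go}
\emph{(a)} If $|\bigcap_kN_\alpha(x_{*,k})|\ge T$, then the output of \go\ satisfies
\[
f(S)\le1-\alpha^2+\frac{\alpha^2\sigma^2}{T+\sigma^2}.
\]
\emph{(b)} For all $T$, $\sigma$, and sufficiently small $\epsilon>0$, there is an instance with $d=3$ and $K=2$ in which the uniform design $(1,T/3)$-covers both test examples, but the output of \go\ has $f(S)\ge1-\epsilon^2$.

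Both claims hold for any tie-breaking rule.
\end{proposition}

The proof is given in Appendix~\ref{sec:go proof}. Part (a) implies \eqref{eq:source}, because $\alpha^2/(T+1)\le1/(\alpha^2T+1)$. Since $f$ does not depend on labels, one can run both \go\ and \sr\ and label the better set. This recovers \eqref{eq:source} also at small budgets, where Theorem~\ref{thm:main} alone may be weaker. On the instance of part (b), \go\ learns almost nothing about the test examples, while \sr\ has variance $O(\sigma^2/T)$.

\section{Conclusions}
\label{sec:conclusions}

We showed that the variance bound of \citet{mukherjee} does not need a common cluster. A fractional share $m$ of the neighbors of each query suffices, however many queries there are, and the optimal excess variance is asymptotic to $(1-\alpha^2+\alpha^2\sigma^2)/m$. Our results concern the linear model, and we report no experiments with language models. Two questions remain open. We do not know whether the term $2\sqrt m$ in Theorem~\ref{thm:main} is needed, or whether one design can attain the optimal constant for all $m$ simultaneously.

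\appendix

\section{Related Work}
\label{sec:related}

The problem, the algorithm \go, and the benchmark $1-\alpha^2$ come from \citet{mukherjee}, which is the closest work. We know of no earlier bound with excess $O(1/m)$ under fractional coverage that is uniform in $d$ and $K$. We group the other related results by technique.

\textbf{(1) Greedy design.} \citet{cr} analyze greedy design through approximate supermodularity. For the trace of the posterior covariance, \citet{mussmann} proves an approximation ratio of $h_{\max}+1.582$, where $h_{\max}$ is the largest initial leverage score. These multiplicative guarantees are for other criteria and do not give a vanishing excess for the worst query. \citet{tal,sift} prove convergence to the irreducible variance, which can be lower than $1-\alpha^2$. They allow repeated labels and use a submodularity assumption. Their rates are of order $T^{-1/2}$ times an information capacity or a dimension-dependent factor.

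\textbf{(2) Rounding of designs.} \citet{alsw} obtain a $(1+\epsilon)$-approximation for many criteria, including G-optimality, when $T=\Omega(d/\epsilon^2)$. \citet{lz} develop one-sided spectral rounding with costs. For the A, C, D, and V criteria, \citet{dlm} replace $d$ by an effective dimension $d_{\mathrm{eff}}\le T/4$ and lose a factor $1+8d_{\mathrm{eff}}/T+8\sqrt{\ln(T/d_{\mathrm{eff}})/T}$. Coverage does not make $d_{\mathrm{eff}}/T$ small. In the example after Theorem~\ref{thm:adaptive}, with $\alpha<1$ and $\sigma$ fixed, $d_{\mathrm{eff}}$ is of order $T$.

\textbf{(3) Neighborhood bounds.} \citet{luh} bound the posterior variance of a Gaussian process by the number of \emph{labeled} points near the query. In the instance of Theorem~\ref{thm:lower}, every design leaves some query without a labeled $\alpha$-neighbor.

\textbf{(4) Dimension-free approximation.} For one target, Maurey's sampling argument \citep{pisier} and greedy approximation \citep{bcdd} give excess squared error $O(1/T)$. Maurey's argument already trades the spread of a distribution against the norm of its mean. Theorem~\ref{thm:adaptive} makes this trade-off hold for all neighborhoods with one set. Bounds that are uniform over targets are known from kernel quadrature \citep{bach}, with a logarithmic factor, and from the dimension-independent barrier method of \citet{cdku}. Inserting a uniform error bound into the triangle inequality gives the $m^{-1/2}$ excess discussed after Theorem~\ref{thm:main}.

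\textbf{Origins of the tools.} Barrier arguments are due to \citet{bss}. They were randomized by \citet{ls} and made online by \citet{cmp}. Lemma~\ref{lem:round} adapts this idea. Its cost, a sum of weights and leverage scores, parallels the expected sample size of \citet{dlm}. The $h_i$ are ridge leverage scores up to weights \citep{am}, and Lemma~\ref{lem:local} is a subset version of the usual bound on their sum by a rank plus a tail \citep{cmm}. The loop in \sr\ computes a regularized form of the scaling of \citet{tyler} and \citet{forster}. We prove below every form of these tools that we use.

\section{Proofs}
\label{sec:proofs}

We first establish three lemmas and then prove the results of Section~\ref{sec:analysis} in order.

\subsection{Properties of the objective}

\begin{lemma}
\label{lem:variational}
Let $A\subseteq[n]$, $c>0$, and $\lambda_i>0$ for $i\in A$. Then
\[
z\T\Bigl(cI+\sum_{i\in A}\lambda_ix_ix_i\T\Bigr)^{-1}z
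=\min_{a\in\R^A}\ \frac1c\Bigl\|z-\sum_{i\in A}a_ix_i\Bigr\|^2+\sum_{i\in A}\frac{a_i^2}{\lambda_i}.
\]
\end{lemma}

\begin{proof}
Let $\phi=(cI+\sum_{i\in A}\lambda_ix_ix_i\T)^{-1}z$ and $a_i=\lambda_ix_i\T\phi$. Then $z-\sum_ia_ix_i=c\phi$, so the gradient of the convex function on the right vanishes at $a$. Its value there is $c\|\phi\|^2+\sum_i\lambda_i(x_i\T\phi)^2=z\T\phi$.
\end{proof}

Let $S\neq\emptyset$ and let $X$ have columns $(x_i)_{i\in S}$. Taking $c=1$ and $\lambda_i=\sigma^{-2}$, we get for every query $z$ that $1-v_S(z)=\max_a\{2z\T Xa-\|Xa\|^2-\sigma^2\|a\|^2\}$. Hence
\begin{equation}
1-v_S(z)=\max_{a\ne0}\frac{(z\T Xa)^2}{\|Xa\|^2+\sigma^2\|a\|^2}
=z\T X(X\T X+\sigma^2I)^{-1}X\T z.
\label{eq:explained}
\end{equation}

The next lemma says that examples near a low-dimensional subspace have small scores on average, whatever the subspace is.

\begin{lemma}
\label{lem:local}
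Let $\lambda_i\ge0$, $B=I+\sum_i\lambda_ix_ix_i\T$, and $h_i=x_i\T B^{-1}x_i$. For every subspace $U$,
\[
\sum_{i=1}^n\lambda_i\max\bigl\{h_i-\dist(x_i,U)^2,\,0\bigr\}\le\dim U .
\]
\end{lemma}

\begin{proof}
Let $y_i=B^{-1/2}x_i$ and let $\Pi$ be the orthogonal projection onto $B^{-1/2}U$. Since $B^{-1/2}$ is a contraction,
\[
h_i=\|\Pi y_i\|^2+\dist(y_i,B^{-1/2}U)^2\le\|\Pi y_i\|^2+\dist(x_i,U)^2 .
\]
Moreover, $\sum_i\lambda_i\|\Pi y_i\|^2=\tr(\Pi(I-B^{-1}))\le\tr\Pi=\dim U$.
\end{proof}

\subsection{Properties of one-pass rounding}

\begin{lemma}
\label{lem:round}
\round\ is well defined. Its output $S$ satisfies $|S|\le\sum_iq_i(1+y_i\T B_i^{-1}y_i)$ and
\[
B_j+\sum_{i\in S,\ i\le j}y_iy_i\T\succ\sum_{i\le j}q_iy_iy_i\T\qquad\text{for all }j\in[n].
\]
\end{lemma}

\begin{proof}
We show by induction that at step $j$ some value of $\xi_j$ gives $B_j+E_j\succ0$ and $\Psi_j\le\Psi_{j-1}$. This suffices, because $\Psi_n=|S|$ and $\Psi_0$ is the claimed bound on $|S|$.

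Write $y=y_j$ and $q=q_j$. For $l\ge j$, let $A_l=B_l+E_{j-1}$ and $\kappa_l=y\T A_l^{-1}y$. The induction hypothesis, or $E_0=0$ when $j=1$, gives $A_l\succeq A_j\succ0$. Thus $\kappa_l\le\kappa_j$. Let $\pi=q(1+\kappa_j)$. This is the term $l=j$ of $\Psi_{j-1}$, which is replaced by $\xi_j$ in $\Psi_j$.

If $\pi\ge1$, take $\xi_j=1$. Then $\xi_j\le\pi$ and $E_j\succeq E_{j-1}$, so both requirements hold.

If $\pi<1$, then $q\kappa_l<1$ for all $l\ge j$, so $B_l+E_j\succ0$ for both values of $\xi_j$. Let $\xi_j=1$ with probability $\pi$. By the Sherman--Morrison formula,
\[
\mathbb E\bigl[(B_l+E_j)^{-1}\bigr]-A_l^{-1}
=\Bigl(\frac{(1-\pi)q}{1-q\kappa_l}-\frac{\pi(1-q)}{1+(1-q)\kappa_l}\Bigr)A_l^{-1}yy\T A_l^{-1}.
\]
The scalar factor equals
\[
\frac{q+q(1-q)\kappa_l-\pi}{(1-q\kappa_l)(1+(1-q)\kappa_l)},
\]
which is nonpositive because $(1-q)\kappa_l\le\kappa_j$. Together with $\mathbb E[\xi_j]=\pi$, this gives $\mathbb E[\Psi_j]\le\Psi_{j-1}$. So one of the two values does not increase the potential.
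\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:main proof}

Recall that $\gamma=1/\sqrt m$, $r=m-2\sqrt m$, and $s=\sigma^2/(r+1)$. Since $m\ge6$, we have $r>1$. We first describe the output of \sr.

\begin{lemma}
\label{lem:scaling}
The loop of \sr\ stops after at most $nm\log(1+1/s)$ updates. At that point,
\begin{equation}
(1-1/m)w_i\le p_i(s+h_i)\le w_i\qquad\text{for all }i.
\label{eq:balance}
\end{equation}
The output satisfies $|S|\le T$ and
\begin{equation}
I+s^{-1}G_S\succeq(1-\gamma)\sum_ip_ix_ix_i\T .
\label{eq:spectral}
\end{equation}
\end{lemma}

\begin{proof}
The upper bound in \eqref{eq:balance} holds initially because $h_i\le1$. An update does not increase any score. It multiplies $p_i$ by $(1-1/m)^{-1}$ only when $p_i(s+h_i)<(1-1/m)w_i$, so the upper bound is preserved. Therefore $p_i$ stays in $[w_i/(1+s),w_i/s]$. An index with $w_i=0$ is never updated. Any other index is updated at most $m\log(1+1/s)$ times, since $(1-1/m)^{-1}\ge e^{1/m}$. The lower bound in \eqref{eq:balance} is the stopping condition.

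We have $sp_i\le w_i\le1$, so Lemma~\ref{lem:round} applies. It gives $|S|\le\sum_isp_i(1+h_i/s)\le\sum_iw_i\le T$ and $sB+G_S\succeq s\sum_ip_ix_ix_i\T$. Dividing by $s$ and substituting the definition of $B$ yields \eqref{eq:spectral}.
\end{proof}

Now fix an $(\alpha,m)$-covered query $z$ and let $N=N_\alpha(z)$. The key step is that a short vector cannot imitate $z$ on the weighted training set.

\begin{lemma}
\label{lem:key}
For every $u\in\R^d$,
\[
(1-\gamma)\sum_ip_i\bigl(x_i\T(z-u)\bigr)^2\ge r\Bigl(\frac{\alpha^2}{1+s}-\|u\|^2\Bigr).
\]
\end{lemma}

\begin{proof}
Let $D=\alpha^2/(1+s)-\|u\|^2$. We may assume that $D>0$. Choose a unit vector $e$ with $u=\|u\|e$. Let $c_i=|x_i\T e|$ and $\delta_i=\dist(x_i,\R e)$, so that $c_i^2+\delta_i^2\le1$. By the Cauchy--Schwarz inequality,
\[
\|u\|c_i+\sqrt D\sqrt{s+\delta_i^2}\le\sqrt{\|u\|^2+D}\,\sqrt{1+s}=\alpha .
\]
For $i\in N$, it follows that
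\begin{equation}
|x_i\T(z-u)|\ge\alpha-\|u\|c_i\ge\sqrt{D(s+\delta_i^2)} .
\label{eq:margin}
\end{equation}
Lemma~\ref{lem:local} with $\lambda_i=\gamma p_i$ and $U=\R e$ gives $\sum_{i\in N}p_i(h_i-\delta_i^2)\le1/\gamma=\sqrt m$. By \eqref{eq:balance} and coverage,
\[
\sum_{i\in N}p_i(s+\delta_i^2)\ge\sum_{i\in N}p_i(s+h_i)-\sqrt m\ge m-1-\sqrt m .
\]
Combining this with \eqref{eq:margin}, the left-hand side of the lemma is at least
\[
(1-\gamma)(m-1-\sqrt m)D=(r+\gamma)D\ge rD. \qedhere
\]
\end{proof}

To finish the proof, let $v=v_S(z)$ and define
\[
\phi=(I+\sigma^{-2}G_S)^{-1}z,\qquad
u=z-\phi=\sigma^{-2}G_S\phi,\qquad
g=\phi\T u=\sigma^{-2}\phi\T G_S\phi .
\]
Then $v=\phi\T z=\|\phi\|^2+g$ and $1-v=u\T z=\|u\|^2+g$. Since $\sigma^2/s=r+1$,
\[
\phi\T(I+s^{-1}G_S)\phi=\|\phi\|^2+(r+1)g=v+rg .
\]
We evaluate \eqref{eq:spectral} at $\phi=z-u$ and apply Lemma~\ref{lem:key} to get
\[
v+rg\ge r\Bigl(\frac{\alpha^2}{1+s}-\|u\|^2\Bigr)=r\Bigl(\frac{\alpha^2}{1+s}-1+v+g\Bigr).
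\]
The terms in $g$ cancel. Using $rs\le\sigma^2$, we obtain
\[
(r-1)v\le r(1-\alpha^2)+\frac{\alpha^2rs}{1+s}\le r(1-\alpha^2)+\alpha^2\sigma^2 .
\]
Dividing by $r-1=m-2\sqrt m-1>0$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower proof}

Let $t\ge0$ solve $\alpha^2(1+t)(1+t\ell)=1$. Then $1+t\ell\le\alpha^{-2}\le\ell$, so $t<1$. Expanding the equation also gives
\begin{equation}
1-\alpha^2=\alpha^2t(\ell+1+t\ell)\le\alpha^2t(\ell+\alpha^{-2}).
\label{eq:t}
\end{equation}

The instance consists of $T/\ell$ copies of the following block, placed in mutually orthogonal subspaces. Let $e_0,e_1,\dots,e_{\ell^2}$ be orthonormal. The block has one training example for each $i\in[\ell^2]$ and one test example for each $J\subseteq[\ell^2]$ of size $\ell$:
\[
x_i=\frac{e_0+\sqrt t\,e_i}{\sqrt{1+t}},\qquad
z_J=\alpha\sqrt{1+t}\,\Bigl(e_0-\sqrt t\sum_{j\in J}e_j\Bigr).
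\]
These are unit vectors. We have $x_i\T z_J=\alpha$ for $i\notin J$ and $x_i\T z_J=\alpha(1-t)$ for $i\in J$. In total $n=T\ell$, so the uniform design has weights $1/\ell$. It gives the neighbors of $z_J$ mass at least $(\ell^2-\ell)/\ell=m$.

Let $|S|\le T$. Some block contains at most $\ell$ elements of $S$. Choose $J$ in this block so that it contains all of them. If $\alpha<1$, then $t>0$, and $S$ contains no $\alpha$-neighbor of $z_J$. The other blocks are orthogonal to this one, so $v_S(z_J)\ge v_J(z_J)$. The Gram matrix of $(x_i)_{i\in J}$ has the all-ones vector as an eigenvector, with eigenvalue $(\ell+t)/(1+t)$. By \eqref{eq:explained},
\[
1-v_J(z_J)=\frac{\alpha^2(1-t)^2\ell}{\frac{\ell+t}{1+t}+\sigma^2}
\le\frac{\alpha^2(1-t)^2(1+t)\ell}{\ell+\sigma^2}
\le\frac{\alpha^2(1-t)\ell}{\ell+\sigma^2}.
\]
Hence, by \eqref{eq:t},
\[
f(S)\ge1-\alpha^2+\frac{\alpha^2t\ell+\alpha^2\sigma^2}{\ell+\sigma^2}
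\ge1-\alpha^2+\frac{\ell}{\ell+\alpha^{-2}}\cdot\frac{1-\alpha^2+\alpha^2\sigma^2}{\ell+\sigma^2}.
\]
This is the claimed bound. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}
\label{sec:adaptive proof}

Let $B$ and $h_i\in(0,1]$ be as in Algorithm~\ref{alg:tpr}. For $s>0$, define
\[
M_s=\sum_iw_i\min\{1,s/h_i\}\,x_ix_i\T .
\]
In this notation, $B=I+M_1/16$.

\begin{lemma}
\label{lem:all scales}
The output of \tpr\ satisfies $|S|\le T$ and $G_S+2sI\succeq M_s/8$ for all $s>0$.
\end{lemma}

\begin{proof}
In both passes the matrices $B_i$ are nondecreasing and $y_i\T B_i^{-1}y_i=1$. By Lemma~\ref{lem:round}, each pass selects at most $\sum_iw_i/2\le T/2$ examples.

Fix $s\in(0,1]$. The set $\{i:h_i\le s\}$ is a prefix of the first pass, and $h_iB\preceq sB$ on it. Therefore
\[
sB+\sum_{i\in S_1:\,h_i\le s}x_ix_i\T\succeq\frac14\sum_{i:\,h_i\le s}w_ix_ix_i\T .
\]
The set $\{i:h_i>s\}$ is a prefix of the second pass. Multiplying its inequality by $s$ and using $s/h_i<1$ on the left, we get
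\[
sB+\sum_{i\in S_2:\,h_i>s}x_ix_i\T\succeq\frac14\sum_{i:\,h_i>s}w_i\frac{s}{h_i}x_ix_i\T .
\]
Both inequalities are trivial for an empty prefix. The sums on the left run over disjoint subsets of $S$, so $2sB+G_S\succeq M_s/4$. Since $\min\{1,s/h_i\}\ge s$, we have $sM_1\preceq M_s$ and thus $2sB\preceq2sI+M_s/8$. This proves the claim for $s\le1$. For $s>1$, we have $M_s=M_1$, so the claim follows from the case $s=1$.
\end{proof}

\textbf{Part (a).} Fix $\epsilon\in(0,1)$ and apply Lemma~\ref{lem:all scales} with $s=\epsilon\sigma^2/2$. Since $\min\{1,s/h_i\}\ge s/(s+h_i)$,
\[
I+\sigma^{-2}G_S\succeq(1-\epsilon)I+\sum_i\frac{w_i}{8\sigma^2+16h_i/\epsilon}\,x_ix_i\T .
\]
Let $\eta=\|z-\sum_iw_ib_ix_i\|^2$. Lemma~\ref{lem:variational}, applied on $A=\{i:w_i>0\}$ with $a_i=w_ib_i$, gives
\[
v_S(z)\le\frac{\eta}{1-\epsilon}+\frac{16}{\epsilon}\sum_iw_ib_i^2h_i+8\sigma^2\sum_iw_ib_i^2 .
\]
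Lemma~\ref{lem:local} with $\lambda_i=w_i/16$ shows that
\[
\sum_iw_ib_i^2h_i\le\sum_iw_ib_i^2\dist(x_i,U)^2+\|b\|_\infty^2\sum_iw_i\max\{h_i-\dist(x_i,U)^2,0\}\le H .
\]
Finally, the infimum of $\eta/(1-\epsilon)+16H/\epsilon$ over $\epsilon\in(0,1)$ is $(\sqrt\eta+4\sqrt H)^2$.

\medskip
\textbf{Part (b).} Let $N=N_\alpha(z)$. The bound decreases in $m$, so we may take $m=\sum_{i\in N}w_i$. We may also assume that $m\ge16$, since otherwise the bound exceeds $1$. For $i\in N$, let $\chi_i=\sign(x_i\T z)$, and define
\[
\mu=\sum_{i\in N}\frac{w_i}{m}\chi_ix_i,\qquad\tau=1-\|\mu\|^2 .
\]
We apply part (a) with $U=\R\mu$, with $b_i=\alpha\chi_i/m$ on $N$, and with $b_i=0$ elsewhere. Then $\sum_iw_ib_i^2=\alpha^2/m$. Since $z\T\mu\ge\alpha$,
\[
\eta=\|z-\alpha\mu\|^2\le1-\alpha^2-\alpha^2\tau .
\]
Moreover,
\[
\sum_{i\in N}\frac{w_i}{m}\dist(x_i,U)^2\le\sum_{i\in N}\frac{w_i}{m}\|\chi_ix_i-\mu\|^2\le\tau,
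\]
so $mH\le\alpha^2\tau+16\alpha^2/m$. The terms in $\tau$ cancel in the sum $\eta+mH$. By the Cauchy--Schwarz inequality,
\[
(\sqrt\eta+4\sqrt H)^2\le\Bigl(1+\frac{16}m\Bigr)(\eta+mH)
\le\Bigl(1+\frac{16}m\Bigr)\Bigl(1-\alpha^2+\frac{16\alpha^2}m\Bigr)
\le1-\alpha^2+\frac{32}m .
\]
The last step uses $1-\alpha^2+16\alpha^2/m\le1$. Adding the noise term $8\sigma^2\alpha^2/m$ gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:go}}
\label{sec:go proof}

\begin{lemma}
\label{lem:step}
Let $R_t=\alpha^2t/(t+\sigma^2)$. If $|S|=t$, $1-v_S(z)\ge R_t$, and $i\in N_\alpha(z)\setminus S$, then $1-v_{S\cup\{i\}}(z)\ge R_{t+1}$.
\end{lemma}

\begin{proof}
For $t=0$, this is immediate from \eqref{eq:explained}. For $t\ge1$, rescale a maximizer $a$ in \eqref{eq:explained} so that
\[
\|Xa\|^2+\sigma^2\|a\|^2=t^2+\sigma^2t,\qquad z\T Xa\ge\alpha t .
\]
Since $\|Xa\|^2\le t\|a\|^2$, the equality implies $\|Xa\|\le t$. Extend $a$ by the coefficient $\sign(x_i\T z)$ for $x_i$. The numerator in \eqref{eq:explained} is then at least $\alpha^2(t+1)^2$. The denominator is at most $t^2+\sigma^2t+2t+1+\sigma^2=(t+1)(t+1+\sigma^2)$.
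\end{proof}

\textbf{Part (a).} We show by induction that $f(S)\le1-R_t$ after $t$ rounds. This is clear for $t=0$. After $t<T$ rounds, some $i\in\bigcap_kN_\alpha(x_{*,k})$ is still unlabeled. Applying Lemma~\ref{lem:step} to each test example gives $f(S\cup\{i\})\le1-R_{t+1}$, and the choice of \go\ is at least as good. The claimed bound is $1-R_T$.

\medskip
\textbf{Part (b).} Let $0<\epsilon<\min\{1/2,\sigma^2/(T+\sigma^2)\}$. The test examples are the basis vectors $e_1,e_2\in\R^3$. The training set has $T$ copies of each of $e_1$, $e_2$, and $y=(\epsilon,\epsilon,\sqrt{1-2\epsilon^2})$. The uniform design therefore $(1,T/3)$-covers both test examples.

Suppose that the first $t<T$ choices of \go\ are copies of $y$. The posterior covariance is $\Sigma=I-\frac{t}{t+\sigma^2}yy\T$, and the two test variances are equal. Another copy of $y$ lowers both by
\[
\frac{\epsilon^2\sigma^2}{(t+\sigma^2)(t+1+\sigma^2)}\ge\frac{\epsilon^2\sigma^2}{(T+\sigma^2)^2}>\frac{\epsilon^4}{\sigma^2}.
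\]
A copy of $e_1$ lowers the variance of $e_2$ by only $\Sigma_{12}^2/(\sigma^2+\Sigma_{11})\le\epsilon^4/\sigma^2$, and the same holds with $e_1$ and $e_2$ exchanged. So \go\ chooses a copy of $y$ again. After $T$ rounds, $f(S)=1-\epsilon^2T/(T+\sigma^2)\ge1-\epsilon^2$. \qed

\end{document}
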